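# The three-step estimator in the extended single-index model with missing responses: a corrected limit law with a direct proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Zhang and Härdle state a normal limit for their three-step estimator of the index in an extended single-index model with responses missing at random. Two examples show that the stated covariance is wrong, so the theorem cannot be proved as printed. A corrected theorem is proved for root-$n$ consistent solutions of the estimating equation, and for the iteration started from a root-$n$ consistent value. The derivative of the link is estimated by the local linear slope. The original bandwidth conditions are kept. The main additions are $nb_n^3/\log^2 n\to\infty$, bounded conditional fourth moments, Lipschitz conditional means given the index, a nonsingular information matrix, and regular symmetric kernels of compact support. The proof never differentiates the fitted link with respect to the index.

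**Key words:** Asymptotic normality; Imputation; Missing at random; Quasi-likelihood; Single-index models.

## 1 Introduction

A single-index model lets a response $Y$ depend on a covariate $X\in\mathbb R^d$ through one linear combination; see Härdle, Hall and Ichimura (1993) and Ichimura (1993). The extended model specifies two conditional moments,

$$
E(Y|X)=\mu\{g(\beta^{0\top}X)\},\qquad \operatorname{Var}(Y|X)=\sigma^2V\{g(\beta^{0\top}X)\}. \tag{1.1}
$$

Here $\mu$ and $V$ are known, $g$ is unknown, and $\beta^0$ lies in $\Theta=\{\beta:\|\beta\|=1,\ \beta_1>0\}$. Carroll et al. (1997) and Cui, Härdle and Zhu (2011) studied quasi-likelihood estimation from complete data.

Suppose that we observe independent copies of $(X,\delta,\delta Y)$, where the response indicator $\delta$ is independent of $Y$ given $X$. Wang et al. (2010) treated least squares estimation in this setting. Wang, Zhang and Härdle, abbreviated below as WZH, combined kernel imputation with the estimating equation of Cui et al. Their main result, Theorem 3.1, asserts a normal limit with covariance $\Omega$, reproduced in (3.3) below.

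That assertion is false. In a Gaussian model with half of the responses missing, $\Omega$ is one quarter of the information bound. We therefore prove the theorem with the correct covariance, under additional conditions listed in Remark 3.2.

The correct covariance is the one expected from complete case analysis, and the formula is not new. Koul, Müller and Schick (2012, Remark 3.3) give the corresponding influence function for independent errors. Müller and Schick (2017) show that imputation cannot improve asymptotically on an efficient complete case estimator. These results do not give the limit of the three-step estimator, which is not a complete case statistic. Moreover, Cui et al. require $nb_n^4\to\infty$, whereas WZH require $nb_n^4\to0$.

The argument of WZH is the only earlier one we know for this estimator. It uses a uniform convergence theorem for kernel regression, a pointwise central limit theorem for the fitted link, and a long term-by-term analysis of its derivative in $\beta$. We need none of these. Up to a negligible error, the residual vector is a smoother matrix applied to the noise, plus a bias. The weighted column sums of that matrix give the influence function. One integration by parts evaluates the kernel sums, and maximal inequalities for independent variables control the remainders.

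Smoother matrices were used in this way by Speckman (1988) for partially linear models. Contraction arguments for iterated estimators appear in Xia (2006) and Jiang, Luan and Wang (2007).

Section 2 defines the estimator and Section 3 states the corrected theorem. Section 4 gives the counterexamples. The assumptions and proofs are in Section 5.

## 2 Three-Step Estimation

Parametrize $\Theta$ by $\beta^{(1)}=(\beta_2,\dots,\beta_d)^\top$, and let $J(\beta)=\partial\beta/\partial\beta^{(1)}$. Put $\rho_l=(\mu')^l/V$ and $q(z,y)=\rho_1(z)\{y-\mu(z)\}$. Let $H$ and $K$ be kernels with bandwidths $h=h_n$ and $b=b_n$.

**Step 1.** Choose an initial estimate $\gamma\in\Theta$. WZH use that of Ding and Wang (2011).

**Step 2.** With $s_i=\gamma^\top X_i$, define

$$
P_k(u)=\frac{\delta_kH\{(s_k-u)/h\}}{\sum_i\delta_iH\{(s_i-u)/h\}},\qquad
Y_i^*(u)=\delta_iY_i+(1-\delta_i)\sum_kP_k(u)Y_k .
$$

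Write $z_i=(s_i-u)/b$ and $Z_i=(1,z_i)^\top$. Let $(\hat g(u),\hat g'(u))$ be the solution $(\alpha_0,\alpha_1)$ of

$$
\sum_iK(z_i)Z_i\,q\{\alpha_0+\alpha_1(s_i-u),\,Y_i^*(s_i)\}=0. \tag{2.1}
$$

**Step 3.** With $t_j=\beta^\top X_j$ and $\hat w=\rho_1(\hat g)\hat g'$, solve for $\beta$ the equation

$$
S(\beta,\gamma):=n^{-1/2}J(\beta)^\top\sum_jX_j\hat w(t_j)\big[Y_j^*(t_j)-\mu\{\hat g(t_j)\}\big]=0. \tag{2.2}
$$

Take a root with $\beta^{(1)}$ nearest to $\gamma^{(1)}$, make it the new $\gamma$, and return to Step 2. A fixed point solves $S(\beta,\beta)=0$.

WZH write the weight in Step 3 in terms of $\partial\mu\{\hat g(\beta^\top X_j)\}/\partial\beta^{(1)}$. If $\gamma$ is held fixed, as in their Step 2, the chain rule with slope $\hat g'$ gives (2.2). If $\gamma$ moves with $\beta$, as in their Lemma 3, Cui et al. (2011, equation (2.6)) implement the derivative by centering $X_j$. To include this version, define the local linear weights

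$$
\begin{pmatrix}L_{0i}(u)\\L_{1i}(u)\end{pmatrix}=\Gamma(u)^{-1}\frac{K(z_i)Z_i}{nb},\qquad
\Gamma(u)=\frac1{nb}\sum_iK(z_i)Z_iZ_i^\top .
$$

Let $S^c$ be (2.2) with the factor $X_j$ replaced by $X_j-\hat x(t_j)$, where $\hat x(u)=\sum_iL_{0i}(u)X_i$. In both versions $\hat g'$ is the slope from (2.1), rather than the exact derivative of the curve $\hat g$.

## 3 Asymptotic theory

Let $U=\beta^{0\top}X$, $m=\mu\circ g$ and $J=J(\beta^0)$. Define

$$
\bar x(u)=E(X\mid U=u,\delta=1),\qquad W=g'(U)J^\top\{X-\bar x(U)\},\qquad
\Sigma=E[\delta\rho_2\{g(U)\}WW^\top].
$$

**Theorem 3.1.** *Assume conditions (a)–(f) of Section 5.1, and let*

$$
nb^4\to0,\qquad nh^4\to0,\qquad nh^2/\log(1/h)\to\infty,\qquad nb^3/\log^2n\to\infty. \tag{3.1}
$$

*(i) Each of the equations $S(\beta,\beta)=0$ and $S^c(\beta,\beta)=0$ has, with probability tending to one, a solution at distance $O_P(n^{-1/2})$ from $\beta^0$. Every such sequence of solutions satisfies*

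$$
\sqrt n(\hat\beta^{(1)}-\beta^{(1)0})
=\Sigma^{-1}\frac1{\sqrt n}\sum_i\delta_i\,q\{g(U_i),Y_i\}W_i+o_P(1)
\ \xrightarrow{\mathcal L}\ N_{d-1}(0,\sigma^2\Sigma^{-1}). \tag{3.2}
$$

*(ii) Suppose that the estimate in Step 1 is root-$n$ consistent. Then, with probability tending to one, all iterates of Steps 2 and 3 exist. Relation (3.2) holds for any limit point of the iterates, and for the $k_n$th iterate whenever $k_n\to\infty$.*

The delta method gives the law of the whole vector.

**Corollary 3.2.** *Under the same conditions, each estimator in Theorem 3.1 satisfies $\sqrt n(\hat\beta-\beta^0)\xrightarrow{\mathcal L}N_d(0,\sigma^2J\Sigma^{-1}J^\top)$.*

**Remark 3.1.** The covariance stated by WZH is

$$
\Omega=\sigma^2A^{-1}E[\delta\rho_2\{g(U)\}\Delta\Delta^\top]A^{-1},\qquad A=E[\rho_2\{g(U)\}\Delta\Delta^\top], \tag{3.3}
$$

where $\Delta=(1-\delta)J^\top E(X|U)+g'(U)J^\top\{X-E(X|U)\}$. It agrees with (3.2) when $\delta\equiv1$. Their equation (6.14) evaluates the imputed responses at the true index but the fitted values at the estimated index. This makes incomplete cases contribute to $A$. In fact the two shifts cancel for those cases, as (5.7) below shows.

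**Remark 3.2.** The first three conditions in (3.1) are those of WZH, and they imply their fourth, $nb^2h^2\to0$. WZH give no lower bound on $b$, although without one the local linear fit need not exist. Besides that bound, we add the nonsingularity in (c), the conditions on conditional means in (d), the kernel restrictions in (e), and the moment bound (f). We read their condition $\mu\ne0$ as $\mu'\ne0$. We do not need a density for $X$, or any condition on indices other than $\beta^0$.

The theorem makes no claim about distant roots. It does not cover the Gaussian kernels and the bandwidth $b=n^{-1/3}$ of their simulations.

## 4 Counterexamples

Take $d=2$, $\mu(z)=z$, $V=1$ and $g(u)=2+u$. Thus $Y=2+\beta^{0\top}X+\varepsilon$. Let $X$, $\varepsilon$ and $\delta$ be independent, with $\varepsilon\sim N(0,1)$ and $P(\delta=1)=1/2$. Use biweight kernels and $b=h=n^{-3/10}$.

**Example 1.** Let $X$ be uniform on $[-1,1]^2$ and $\beta^0=(1,0)^\top$. Our conditions hold. So do those of WZH, with their condition on the index density imposed at the true index.

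Both $\Delta$ and $W$ equal the second coordinate of $X$, whose variance is $1/3$. Hence

$$
\Omega=3/2,\qquad \sigma^2\Sigma^{-1}=6 .
$$

If the printed theorem held, the fixed point $\hat\beta$ would be root-$n$ consistent. Theorem 3.1(i) would then give it limiting variance $6$, a contradiction.

**Example 2.** This example uses neither Theorem 3.1 nor any interpretation of the algorithm. Let $X$ consist of the first two coordinates of a uniform point on the unit sphere in $\mathbb R^3$. Its density is smooth on the open unit disc, though unbounded near the rim. For every $\beta\in\Theta$, the index $\beta^\top X$ is uniform on $[-1,1]$.

Write $\theta=\beta^0_2$. Since $E(X|U)=U\beta^0$ and $J^\top\beta^0=0$, we have $\Delta=J^\top X$. The Fisher information for $\theta$ and the variance (3.3) are therefore

$$
\mathcal I(\theta)=\frac1{6(1-\theta^2)},\qquad \Omega(\theta)=\frac32(1-\theta^2)=\frac1{4\mathcal I(\theta)} .
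$$

*No estimator $T_n$ satisfies $\sqrt n(T_n-\theta)\xrightarrow{\mathcal L}N(0,\Omega(\theta))$ for all $\theta\in(-1,1)$.* This is an instance of Le Cam's theorem on superefficiency, and we recall the argument of Bahadur (1964).

For such an estimator, $P_\theta(T_n\ge\theta)\to1/2$ for all $\theta$. Put $\theta_n=\theta+n^{-1/2}$. By dominated convergence and translation, $P_{\theta_n}(T_n\ge\theta_n)\to1/2$ in $L^1(d\theta)$ on compact subintervals. Fix a $\theta$ and a subsequence along which this convergence holds pointwise.

Given the $(X_i,\delta_i)$, the log likelihood ratio of $\theta_n$ to $\theta$ is normal. Its variance tends to $\mathcal I(\theta)$, and its mean is minus or plus half the variance under $\theta$ or $\theta_n$. By the Neyman–Pearson lemma, a test with limiting power $1/2$ has limiting size at least $P(\mathcal Z>\mathcal I^{1/2})$, where $\mathcal Z$ is standard normal. But the test $\{T_n\ge\theta_n\}$ has limiting size $P(\mathcal Z>2\mathcal I^{1/2})$, which is smaller.

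## 5 Technical Assumptions and Proofs

### 5.1 Technical Assumptions

(a) The functions $\mu,V,g$ are twice continuously differentiable on $\mathbb R$, with $V>0$ and $\mu'\neq0$ everywhere.

(b) $\partial q(z,y)/\partial z<0$ for all real $z$ and all $y$ in the range of $Y$.

(c) $\Sigma$ is positive definite.

(d) $X$ is bounded. The index $U$ takes values in a compact interval $I$, on which its density $f$ is Lipschitz and positive. The functions $E(\psi|U=u)$ are Lipschitz on $I$ for $\psi=\delta,X,\delta X$, and $p(u)=E(\delta|U=u)$ is positive on $I$.

(e) $K$ and $H$ are symmetric Lipschitz probability densities on $\mathbb R$ that vanish outside $[-1,1]$. The derivative $H'$ has a version of bounded variation.

(f) $E(Y^4|X)$ is bounded.

### 5.2 Proofs of Theorems

Put $\tau=n^{-1/2}$, $\ell=b+h$ and $r=\{\log n/(nb)\}^{1/2}$. Condition (3.1) gives

$$
\ell^2=o(\tau),\quad \tau\ell=o(b^2),\quad \tau+b^2=o(r),\quad r=o(b),\quad (\tau/b+\tau/h)^2\log n\to0. \tag{5.1}
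$$

In particular, $\ell$ is eventually smaller than both $\tau/b$ and $\tau/h$.

Fix $M$, and let $\beta,\gamma$ range over the ball of radius $M\tau$ about $\beta^0$. All $s_i$ and $t_j$ then lie in an $O(\tau)$ enlargement $I_n$ of $I$. Bounds are uniform in $\beta$, $\gamma$, $u\in I_n$ and the observation indices. The letter $C$ denotes a constant.

Call $u$ *interior* if its distance from the complement of $I$ exceeds $C_0\ell$, and call $j$ interior if $U_j$ is. Each assertion about the interior holds for a sufficiently large constant $C_0$.

Let $\xi_i=\delta_i\{Y_i-m(U_i)\}$. Given the *design* $(X_i,\delta_i)_{i\le n}$, these variables are independent and centered, with bounded fourth moments. In the lemmas, expectations involving $\xi$ are conditional on the design. Vector coefficients are treated coordinatewise.

A family of design-dependent arrays is *polynomial* if it is indexed by a bounded set of fixed dimension and its entries have Lipschitz constants $n^{O(1)}$. The families to which we apply (i) and (ii) below have this property, because they are built from Lipschitz functions with denominators at least $n^{-C}$.

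**Lemma 1.** *(i) For a polynomial family of vectors,*

$$
E\sup_a(a^\top\xi)^2\le C\log n\;E\sup_a\sum_ka_k^2\xi_k^2+Cn^{-2}.
$$

*(ii) For a polynomial family of matrices with zero diagonal and $|a_{kl}|\le\bar a_{kl}$,*

$$
E\sup_a(\xi^\top a\xi)^2\le C\log^2n\sum_{k,l}\bar a_{kl}^2+Cn^{-2}.
$$

*(iii) For a family of vectors containing zero, with covering numbers $\mathcal N(\epsilon)$ in the maximum norm,*

$$
\tau E\sup_a|a^\top\xi|\le C\int_0^\infty\{\log\mathcal N(\epsilon)\}^{1/2}d\epsilon .
$$

**Proof.** We use three standard facts (van der Vaart and Wellner, 1996, Sections 2.2 and 2.3).

- Multiplying the $\xi_k$ by independent random signs $e_k$ changes the first two moments of the supremum of linear forms by at most a constant factor.
- For finite $\mathcal C\subset\mathbb R^n$, we have $E\max_{c\in\mathcal C}(c^\top e)^2\le C\log(2|\mathcal C|)\max_{c\in\mathcal C}\|c\|^2$.
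- If $0\in\mathcal C$, then $E\sup_{c\in\mathcal C}|c^\top e|$ is at most a constant times the integral in (iii), formed with the Euclidean covering numbers of $\mathcal C$. This is Dudley's inequality.

Take $c_k=a_k\xi_k$. Part (iii) follows because $\|c-c'\|\le\|\xi\|\,\|a-a'\|_\infty$ and $E\|\xi\|\le C\sqrt n$.

For (i) and (ii), pass to an $n^{-3}$-net of size $n^{O(1)}$, at a cost of $Cn^{-2}$. Part (i) is then immediate. For (ii), use the decoupling identity (Vershynin, 2018, Section 6.1): $\xi^\top a\xi$ is four times the average, over subsets $F\subset\{1,\dots,n\}$, of

$$
\sum_{k\in F}\xi_k\sum_{l\notin F}a_{kl}\xi_l .
$$

By Jensen's inequality it suffices to treat one $F$. Apply the bound for finite families to the outer sum, given $(\xi_l)_{l\notin F}$, and then to each inner sum. ∎

For $\psi=1,\delta,X,\delta X$ and their linear combinations, write $f_\psi(u)=E(\psi|U=u)f(u)$, with value zero outside $I$. The next lemma is a form of Koksma's inequality (Kuipers and Niederreiter, 1974, Chapter 2). Here TV denotes total variation.

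**Lemma 2.** *For each $\epsilon>0$, there is a design event of probability at least $1-\epsilon$, for large $n$, on which*

$$
\Big|\frac1n\sum_j\psi_j\chi(\beta^\top X_j)-\int\chi f_\psi\Big|\le C\tau\operatorname{TV}(\chi) \tag{5.2}
$$

*for all compactly supported $\chi$ and all $\beta\in\mathbb R^d$ with $\|\beta-\beta^0\|\le M\tau$. If $\beta=\beta^0$ and $\chi$ is supported in an interval of length $2h$, then $C$ can be replaced by $o(1)$.*

**Proof.** By Donsker's theorem for the bounded VC class $\{\psi1(U\le v)\}$, the process

$$
\sqrt n\Big\{\frac1n\sum_j\psi_j1(U_j\le v)-\int_{-\infty}^vf_\psi\Big\}
$$

is uniformly $O_P(1)$. Its largest oscillation over intervals of length $2h$ is $o_P(1)$. Replacing $U_j$ by $\beta^\top X_j$ affects only terms with $|U_j-v|\le C\tau$, and the case $\psi=1$ shows that there are uniformly $O_P(n\tau)$ of them. This proves the bound for half-lines. Integration by parts gives both assertions. ∎

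Through Lemma 5 we work on this event. We first record its consequences for the smoothers.

An interval of length $a\ge\tau$ contains $O(na)$ index values. In particular, only $O(n\ell)$ observations are not interior. At least half of each kernel window, up to a fraction $o(1)$, lies in $I$. By (5.2), the denominator of $P_k$ is therefore at least $nh/C$, and the eigenvalues of $\Gamma$ lie in $[1/C,C]$.

It follows that $L_{0i}$ and $L_{1i}$ are $O(1/(nb))$, have Lipschitz constants $O(1/(nb^2))$, and vanish unless $|u-s_i|\le b$. The same statements hold for $P_i$ with $h$ in place of $b$.

In the interior, (5.2) gives, with $\kappa=\int z^2K(z)dz$,

$$
P_k(u)=\frac{\delta_kH\{(s_k-u)/h\}}{nhf_\delta(u)}\{1+O(\tau/h)\},\qquad
(L_{0i},L_{1i})(u)=\frac{K(z_i)}{nbf(u)}\{(1,z_i/\kappa)+O(\tau/b)\}. \tag{5.3}
$$

Applying (5.2) again, still in the interior,

$$
\begin{aligned}
\sum_kX_kP_k(u)&=\bar x(u)+O(\tau/h),&
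\sum_j\psi_jP_k(t_j)&=\delta_k\frac{f_\psi}{f_\delta}(U_k)+O(\tau/h),\\
\sum_i\psi_iL_{0i}(u)&=\frac{f_\psi}{f}(u)+O(\tau/b),&
\sum_j\psi_jL_{0i}(t_j)&=\frac{f_\psi}{f}(U_i)+O(\tau/b).
\end{aligned} \tag{5.4}
$$

Imputation, smoothing and forming residuals act on the noise through

$$
T_{ik}=1(i=k)+(1-\delta_i)P_k(s_i),\qquad G_{lk}(u)=\sum_iL_{li}(u)T_{ik}\quad(l=0,1),
$$

$$
R_{jk}=1(j=k)+(1-\delta_j)P_k(t_j)-G_{0k}(t_j).
$$

Each kernel weight is bounded by $C(na)^{-1}1(|U_j-U_k|\le2a)$, with $a=h$ or $b$. Hence $T$, $R$ and $(G_{1k}(t_j))$ have entrywise bounds that do not depend on $(\beta,\gamma)$ and have bounded row and column sums. These bounding matrices therefore have bounded operator norms. The one for $(G_{1k}(t_j))$ has entries $O(1/(nb))$, so its squared Frobenius norm is $O(1/b)$.

The influence function comes from the following column sum. For interior $k$ with $\delta_k=1$, and $\psi=1$ or $X$, (5.4) gives

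$$
\begin{aligned}
\sum_j\psi_jR_{jk}
&=\psi_k+\Big(\frac{f_\psi-f_{\delta\psi}}{f_\delta}-\frac{f_\psi}{f}\cdot\frac f{f_\delta}\Big)(U_k)+O(\tau/b+\tau/h)\\
&=\psi_k-\frac{f_{\delta\psi}}{f_\delta}(U_k)+O(\tau/b+\tau/h).
\end{aligned} \tag{5.5}
$$

To separate noise from bias, write

$$
Y_i^*(u)-m(u)=\xi_i+(1-\delta_i)\sum_kP_k(u)\xi_k+d_i(u), \tag{5.6}
$$

where

$$
d_i(u)=\delta_i\{m(U_i)-m(u)\}+(1-\delta_i)B(u),\qquad B(u)=\sum_kP_k(u)\{m(U_k)-m(u)\}.
$$

Put $d_i=d_i(s_i)$ and $D_j=d_j(t_j)-\sum_iL_{0i}(t_j)d_i$.

**Lemma 3.** *Everywhere, $d_i=O(h)$, $D_j=O(h)$ and $\sum_iL_{1i}(u)d_i=O(b)$. In the interior, $d_i=O(\tau)$ and*

$$
D_j=-\delta_jm'(U_j)\{X_j^\top(\beta-\beta^0)-\bar x(U_j)^\top(\gamma-\beta^0)\}+o(\tau). \tag{5.7}
$$

**Proof.** The bounds on $P_k$ show that $B=O(h)$ and that $B$ has a bounded Lipschitz constant. This gives the first two claims. It also gives $d_i=(1-\delta_i)B(u)+O(b)$ when $|s_i-u|\le b$.

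Extend $p$ to a Lipschitz function on $I_n$. By (5.2), $(nb)^{-1}\sum_iK(z_i)Z_i\{\delta_i-p(u)\}=O(\tau/b)$. Since $\sum_iL_{1i}=0$, we obtain $\sum_iL_{1i}d_i=O(h\tau/b+b)=O(b)$.

Now let $u$ be interior, and put $\chi(v)=(v-u)H\{(v-u)/h\}$. Both $\chi$ and $\chi'$ have integral zero, and their variations are $O(h)$ and $O(1)$. The two parts of Lemma 2 give

$$
\frac1n\sum_k\delta_k\chi(U_k)=O(h^3)+o(\tau h),
$$

$$
\frac1n\sum_k\delta_k\{\chi(s_k)-\chi(U_k)\}
=(\gamma-\beta^0)^\top\int_0^1\frac1n\sum_k\delta_kX_k\chi'\{U_k+y(s_k-U_k)\}\,dy=O\{\tau(h^2+\tau)\}.
$$

Both quantities are $o(\tau h)$, so $\sum_kP_k(u)(s_k-u)=o(\tau)$. Taylor expansion of $m$ and (5.4) now yield

$$
B(u)=-m'(u)\bar x(u)^\top(\gamma-\beta^0)+o(\tau).
$$

For $|s_i-u|\le b$, it follows that

$$
d_i=-m'(u)\{\delta_iX_i+(1-\delta_i)\bar x(u)\}^\top(\gamma-\beta^0)+o(\tau).
$$

By (5.4), the $L_0$-average of the vector in braces is $\bar x(u)+o(1)$. Thus $\sum_iL_{0i}(u)d_i=B(u)+o(\tau)$. Consequently $D_j=\delta_j\{m(U_j)-m(t_j)-B(t_j)\}+o(\tau)$, which gives (5.7). ∎

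Next we linearize the local fit. Put $w=\rho_1(g)g'$, $v=1/V(g)$ and $\zeta_l(u)=\sum_iL_{li}(u)\{(T\xi)_i+d_i\}$.

**Lemma 4.** *With probability tending to one, (2.1) has a unique solution for all $(u,\gamma)$, and this solution is continuous in $(u,\gamma)$. It satisfies*

$$
\mu(\hat g)=m+\zeta_0+o_P(\tau),\qquad \hat w=w+v\zeta_1/b+\varphi . \tag{5.8}
$$

*With $N=\ell$ on all of $I_n$, and with $N=r$ in the interior,*

$$
|\varphi(u)|=O_P(b+N^2/b),\qquad |\varphi(u)-\varphi(u')|\le O_P(N/b^2)(|u-u'|+1/n). \tag{5.9}
$$

*Moreover, $\hat w=O_P(1)$ everywhere, and $\hat w=w+o_P(1)$ in the interior.*

**Proof.** Use the unknown $a=(\alpha_0-g(u),\ b\{\alpha_1-g'(u)\})^\top$, with $|a|\le1$. Put

$$
\eta_i=g(u)+g'(u)(s_i-u),\qquad c_i(a,u)=K(z_i)Z_i\rho_1(\eta_i+a^\top Z_i).
$$

By (5.6), equation (2.1) reads $\Phi(a,u)=\Psi(a,u)$, where

$$
\Phi=\frac1{nb}\sum_ic_i\{\mu(\eta_i+a^\top Z_i)-m(s_i)\},\qquad
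\Psi=\frac1{nb}\sum_ic_i\{(T\xi)_i+d_i\}.
$$

Within the kernel window, $\eta_i-g(s_i)=O(b^2)$ and $\partial_u\eta_i=O(b)$. Hence

$$
\Phi(0,u)=O(b^2),\qquad \partial_a\Phi=\rho_2\{g(u)\}\Gamma(u)+O(b+|a|), \tag{5.10}
$$

and $\Phi$ has Lipschitz constant $O(b+|a|/b)$ in $u$. We claim that

$$
\Psi=O_P(N),\qquad
|\Psi(a,u)-\Psi(a',u')|\le O_P(N)\Big\{|a-a'|+\frac{|u-u'|+1/n}{b}\Big\}. \tag{5.11}
$$

Consider the coefficients $c_i(a,u)$, together with their increments divided by the expression in braces. They form a polynomial family. Each member $c$ is bounded and supported in at most two windows of length $2b$. By Lemma 3, the $d_i$ contribute $O(N)$.

For the noise, divide $I$ into cells of length $\tau$, and let $\Xi=\tau\max_{\text{cells}}\sum_{U_k\in\text{cell}}\xi_k^2$. Bounding the largest centered cell sum by the root of the sum of their squares gives

$$
E\Xi\le C+\tau\Big(\sum_k\operatorname{Var}\xi_k^2\Big)^{1/2}\le C.
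$$

Also $\sum_kT_{ik}\xi_k^2\le\xi_i^2+C\Xi$. Since $T$ has bounded column sums,

$$
\sum_k\Big(\frac1{nb}\sum_ic_iT_{ik}\Big)^2\xi_k^2
\le\frac C{(nb)^2}\sum_i|c_i|\sum_kT_{ik}\xi_k^2\le\frac{C\Xi}{nb}.
$$

By Lemma 1(i), the noise contributes $O_P(r)$ everywhere. This proves (5.11).

By (5.10) and (5.11), the map $a\mapsto a+\{\rho_2(g)\Gamma\}^{-1}(\Psi-\Phi)$ sends a ball of radius $O_P(N)$ into itself. Brouwer's theorem gives a solution $a(u)=O_P(N)$.

The derivative in (b) is affine in $y$, so it is also negative at the imputed values. As $\Gamma$ is positive definite, (2.1) is the stationarity equation of a strictly concave function. The solution is therefore unique. Uniqueness and boundedness give continuity.

At $a^\circ=(0,-bg'(u))^\top$ we have $\Psi(a^\circ,u)=\rho_1(g)\Gamma\zeta$, where $\zeta=(\zeta_0,\zeta_1)^\top$. Comparing with $\Psi(a(u),u)$ by (5.11), and using (5.10), we find

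$$
\mu'\{g(u)\}\,a(u)=\zeta(u)+O_P(b^2+N^2).
$$

Substitute this into $\mu(g+a_0)$ and $\hat w=\rho_1(g+a_0)(g'+a_1/b)$. Since $\ell^2=o(\tau)$, we obtain (5.8) and the first bound in (5.9).

Subtracting the equations at $u$ and $u'$, and using the increment bounds for $\Phi$ and $\Psi$, gives

$$
|a(u)-a(u')|\le O_P(N/b)(|u-u'|+1/n).
$$

The same bound holds for $\zeta=\{\rho_1(g)\Gamma\}^{-1}\Psi(a^\circ,u)$. Since $b^2\le N\le1$, the second bound in (5.9) follows.

Finally, Lemma 3 and the noise bound show that $\zeta_1=O_P(b)$ everywhere and $\zeta_1=O_P(r)$ in the interior. This proves the last assertion. ∎

Define

$$
S_0=\tau\sum_k\rho_1\{g(U_k)\}W_k\xi_k,\qquad
A_1=E[\delta\rho_2\{g(U)\}g'(U)^2J^\top XX^\top J].
$$

Let $A_0$ be $A_1$ with $X$ replaced by $\bar x(U)$. Then $A_0$ is positive semidefinite and $A_1-A_0=\Sigma$.

**Lemma 5.** *Put $x=\sqrt n(\beta^{(1)}-\beta^{(1)0})$ and $y=\sqrt n(\gamma^{(1)}-\beta^{(1)0})$. Uniformly for $x,y$ in bounded sets,*

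$$
S(\beta,\gamma)=S_0-A_1x+A_0y+o_P(1),\qquad S^c(\beta,\beta)=S(\beta,\beta)+o_P(1).
$$

**Proof.** By (5.6) and (5.8), the residual in (2.2) is $(R\xi)_j+D_j+o_P(\tau)$. Since $\hat w=O_P(1)$, it suffices to study

$$
\tau\sum_jX_j\hat w(t_j)D_j+\tau\sum_jX_j\hat w(t_j)(R\xi)_j .
$$

The first sum is the drift. In the second, write

$$
\hat w=\Big(w+\frac vb\sum_iL_{1i}d_i\Big)+\varphi+\frac vb\sum_kG_{1k}\xi_k .
$$

This produces a linear term, a remainder and a quadratic term.

*The drift.* Observations outside the interior contribute $O_P(\tau n\ell h)=o_P(1)$. For the others, use (5.7), $\hat w=w+o_P(1)$ and $wm'=\rho_2(g)g'^2$. After multiplication by $J(\beta)^\top$, the law of large numbers gives $-A_1x+A_0y+o_P(1)$.

*The linear term.* By Lemma 3, its weight is bounded, and equals $w+O(\tau/b)$ in the interior. The coefficient of $\tau\xi_k$ is therefore bounded for every $k$. For interior $k$ with $\delta_k=1$, (5.5) shows that it equals

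$$
w(U_k)\{X_k-\bar x(U_k)\}+O(\tau/b+\tau/h).
$$

Replace every coefficient by this leading value. By Lemma 1(i), the supremum of the resulting error has mean square $O[\{(\tau/b+\tau/h)^2+\ell\}\log n]=o(1)$. After multiplication by $J(\beta)^\top$, this term is $S_0+o_P(1)$.

*The remainder.* Treat the interior observations and the two boundary groups separately. In each group the $t_j$ lie in an interval of length $\lambda$. By (5.9), with probability arbitrarily close to one, $|\varphi|\le\omega$ and $|\varphi(u)-\varphi(u')|\le\Lambda(|u-u'|+1/n)$ on that interval, where

$$
(\lambda,\omega,\Lambda)=C(1,\ b,\ r/b^2)\quad\text{or}\quad C(\ell,\ \ell^2/b,\ \ell/b^2).
$$

Following McShane (1934), replace $\varphi(u)$ by $\inf_{u'}\{\varphi(u')+\Lambda|u-u'|\}$. This function is bounded by $\omega$, is $\Lambda$-Lipschitz, and differs from $\varphi$ by at most $\Lambda/n$. The replacement costs $O_P(\tau\Lambda)=o_P(1)$.

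Now let $\varphi$ range over all such Lipschitz functions, and let $\beta,\gamma$ vary. Approximate $\varphi$ on a grid of mesh $\epsilon/\Lambda$. Because $R$ has bounded absolute column sums, the vectors $(\sum_jX_j\varphi(t_j)R_{jk})_k$ satisfy

$$
\log\mathcal N(\epsilon)\le C\{\lambda\Lambda/\epsilon+\log(n/\epsilon)\}\quad\text{for }\epsilon\le C\omega,
$$

and $\mathcal N(\epsilon)=1$ for larger $\epsilon$. Lemma 1(iii) bounds the expected supremum of the remainder by $C\{(\lambda\omega\Lambda)^{1/2}+\omega\sqrt{\log n}\}$. This tends to zero, since $\lambda\omega\Lambda$ is $O(r/b)$ or $O(\ell^4/b^3)$, and $\omega=O(\tau/b)$.

*The quadratic term.* This is $\tau\xi^\top Q\xi$, where

$$
Q_{kl}=b^{-1}\sum_jX_jv(t_j)G_{1k}(t_j)R_{jl}.
$$

The matrix $Q$ has an entrywise bound, free of $(\beta,\gamma)$, with squared Frobenius norm $O(b^{-3})$. By Lemma 1(ii), the supremum of the off-diagonal part has mean square $O\{\log^2n/(nb^3)\}=o(1)$.

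Each $Q_{kk}$ is $O(1/(nb^2))$, so the diagonal terms outside the interior contribute $O_P(\tau\ell/b^2)=o_P(1)$. Fix an interior $k$ with $\delta_k=1$, and put $e=\tau/(nb^2)$. We show that

$$
bQ_{kk}=O(e). \tag{5.12}
$$

The remaining diagonal terms then contribute $O_P\{1/(nb^3)\}=o_P(1)$.

In what follows, *odd* and *even* refer to reflection about $s_k$. An odd function $\chi$ with Lipschitz constant $O(1/(nb^2))$ is $O(h/(nb^2))$ on the support of $P_k$. Since $H$ is symmetric, (5.2) and (5.3) give

$$
\chi(t_k)=O(e),\qquad\sum_j\psi_jP_k(t_j)\chi(t_j)=O(e). \tag{5.13}
$$

Taking $\beta=\gamma$ shows that $\sum_iT_{ik}\chi(s_i)=O(e)$.

For $|u|\le\ell$, (5.3) shows that each of

$$
L_{1i}(s_k+u)+L_{1i}(s_k-u),\qquad L_{0i}(s_k+u)-L_{0i}(s_k-u)
$$

equals $\chi(s_i)+O(e)$ for such an odd function $\chi$. Sum against $T_{ik}$. It follows that $G_{1k}$ is within $O(e)$ of its odd part $\chi_1$, and $G_{0k}$ is within $O(e)$ of its even part $\chi_0$.

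Both $\chi_0$ and $\chi_1$ vanish beyond distance $\ell$ from $s_k$. They inherit the following bounds from the $L_{li}$: supremum and variation $O(1/(nb))$, Lipschitz constant $O(1/(nb^2))$, and $\int|\chi_l|=O(1/n)$. By (5.2), $\sum_j|\chi_1(t_j)|=O(1)$. Replacing $v(t_j)$ by $v(s_k)$ costs $O(\ell/(nb))=O(e)$. Therefore

$$
\frac{bQ_{kk}}{v(s_k)}=X_k\chi_1(t_k)+\sum_j(1-\delta_j)X_jP_k(t_j)\chi_1(t_j)-\sum_jX_j(\chi_0\chi_1)(t_j)+O(e).
$$

The first two terms are $O(e)$ by (5.13). The product $\chi_0\chi_1$ is odd, so (5.2) bounds the third by $C\{\ell/(nb)+n\tau/(nb)^2\}=O(e)$. This proves (5.12) and the expansion of $S$.

*Centering.* The difference $S-S^c$ is (2.2) with $\hat x(t_j)$ in place of the factor $X_j$. These new factors are bounded, depend only on the design, and form a polynomial family. By (5.4), for $t_j$ within $O(\ell)$ of an interior $U_k$, they equal the constant $E(X|U=U_k)$ up to $O(\tau/b)$.

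The preceding estimates therefore apply with $\psi=1$ in place of $\psi=X$. The leading value in (5.5) is now zero, so the linear term is $o_P(1)$. When $\beta=\gamma$, the drift is also $o_P(1)$, because $E[\delta\{X-\bar x(U)\}|U]=0$.

The probability excluded in Lemma 2 was arbitrarily small, so both conclusions hold unconditionally. ∎

**Proof of Theorem 3.1.** Since $\rho_1^2V=\rho_2$, the central limit theorem gives $S_0\xrightarrow{\mathcal L}N(0,\sigma^2\Sigma)$. Put $x^*=\Sigma^{-1}S_0$. This is the leading term of (3.2).

(i) By Lemma 5, either estimating function equals $\Sigma(x^*-x)+o_P(1)$, uniformly on bounded sets. Every sequence of roots with $x=O_P(1)$ therefore satisfies $x=x^*+o_P(1)$.

With probability tending to one, the map $x\mapsto x+\Sigma^{-1}S(\beta,\beta)$ is continuous on the closed unit ball about $x^*$ and sends it into itself. Brouwer's theorem gives a root. The same argument applies to $S^c$.

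(ii) Use the norm $|x|_*=(x^\top A_1x)^{1/2}$. Since $A_0$ is positive semidefinite and $A_1-A_0$ is positive definite, $A_1^{-1}A_0$ has operator norm $c_0<1$. By Lemma 5, on any fixed ball,

$$
|x+A_1^{-1}S(\beta,\gamma)-x^*|_*\le c_0|y-x^*|_*+\epsilon_n,\qquad \epsilon_n=o_P(1). \tag{5.14}
$$

Let $x_k$ be the rescaled $k$th iterate. Choose $R_0$ so that $|x^*|_*\le R_0$ and $|x_0-x^*|_*\le R_0$ with probability arbitrarily close to one. Put $\mathcal B=\{x:|x-x^*|_*\le R_0\}$. Take the fixed ball in (5.14) large enough to contain all points within Euclidean distance $\operatorname{diam}\mathcal B$ of $\mathcal B$.

Suppose that $\epsilon_n\le(1-c_0)R_0$ and $y\in\mathcal B$. Then $x\mapsto x+A_1^{-1}S(\beta,\gamma)$ maps the fixed ball into $\mathcal B$. Brouwer's theorem gives a root in $\mathcal B$, and all roots in the fixed ball lie in $\mathcal B$. By continuity, a root nearest to $y$ exists, and it lies in $\mathcal B$.

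By induction, all iterates exist, and (5.14) gives

$$
|x_k-x^*|_*\le c_0^kR_0+\frac{\epsilon_n}{1-c_0}\qquad\text{for all }k .
$$

Hence $x_{k_n}=x^*+o_P(1)$ whenever $k_n\to\infty$, and the same holds for every limit point. ∎

## References

Bahadur, R. R. (1964). On Fisher's bound for asymptotic variances. *Ann. Math. Statist.* 35, 1545–1552.

Carroll, R. J., Fan, J., Gijbels, I. and Wand, M. P. (1997). Generalized partially linear single-index models. *J. Amer. Statist. Assoc.* 92, 477–489.

Cui, X., Härdle, W. K. and Zhu, L. (2011). The EFM approach for single-index models. *Ann. Statist.* 39, 1658–1688.

Ding, X. and Wang, Q. (2011). Fusion-refinement procedure for dimension reduction with missing response at random. *J. Amer. Statist. Assoc.* 106, 1193–1207.

Härdle, W., Hall, P. and Ichimura, H. (1993). Optimal smoothing in single-index models. *Ann. Statist.* 21, 157–178.

Ichimura, H. (1993). Semiparametric least squares (SLS) and weighted SLS estimation of single-index models. *J. Econometrics* 58, 71–120.

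Jiang, J., Luan, Y. and Wang, Y.-G. (2007). Iterative estimating equations: Linear convergence and asymptotic properties. *Ann. Statist.* 35, 2233–2260.

Koul, H. L., Müller, U. U. and Schick, A. (2012). The transfer principle: A tool for complete case analysis. *Ann. Statist.* 40, 3031–3049.

Kuipers, L. and Niederreiter, H. (1974). *Uniform Distribution of Sequences.* Wiley.

McShane, E. J. (1934). Extension of range of functions. *Bull. Amer. Math. Soc.* 40, 837–842.

Müller, U. U. and Schick, A. (2017). Efficiency transfer for regression models with responses missing at random. *Bernoulli* 23, 2693–2719.

Speckman, P. (1988). Kernel smoothing in partial linear models. *J. Roy. Statist. Soc. B* 50, 413–436.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.

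Wang, Q., Zhang, T. and Härdle, W. K. An extended single-index model with missing response at random. Manuscript. All statements and numbers cited here refer to this version; the journal version (*Scand. J. Statist.*, 2016) was not consulted.

Wang, Y., Shen, J., He, S. and Wang, Q. (2010). Estimation of single index model with missing response at random. *J. Statist. Plann. Inference* 140, 1671–1690.

Xia, Y. (2006). Asymptotic distributions for two estimators of the single-index model. *Econometric Theory* 22, 1112–1137.
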